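# On the Optimal Cost of the Group Lasso Block Update with Few Registers

Claude

*Autonomous unpublished manuscript*

## 1 Block Update Problem

The group lasso [Yuan and Lin, 2006] is commonly fitted by blockwise coordinate descent. After a group of size $p$ is rotated to its singular basis, its update takes the form

$$\underset{\beta\in\mathbb R^p}{\text{minimize}}\ \ \frac12\beta^\top\Sigma\beta-v^\top\beta+\lambda\|\beta\|_2 \tag{1}$$

with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$. If $\|v\|_2>\lambda$, the solution is $\beta^\star=(\Sigma+\lambda\bar h^{-1}I)^{-1}v$, where $\bar h=\|\beta^\star\|_2$ is the root of

$$\varphi(h):=\sum_{i=1}^p\frac{v_i^2}{(\sigma_ih+\lambda)^2}-1 \tag{2}$$

[Foygel and Drton, 2010]. Yang [2023] finds this root by Newton's method with adaptive bisection starts (Newton-ABS), which also underlies the solver of Yang and Hastie [2024]. An iteration sweeps once over the coordinates and accumulates two sums, $\varphi$ and $\varphi'$. By quadratic convergence, accuracy $\varepsilon$ takes $k\approx\log\log(1/\varepsilon)$ iterations and $O(pk)$ operations. Yang observes that $\Omega(p)$ operations are unavoidable, and identifies $k$ and the cost per coordinate as the remaining targets.

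We determine how far $k$ can be reduced. The difficulty is that a solver sees the individual coordinates and need not evaluate $\varphi$ at all. It may move its iterate in the middle of a sweep, or carry some nonlinear summary of the data. We prove two worst-case results for deterministic solvers in exact real arithmetic. Throughout, logarithms are to base 2 unless marked, and $b:=\log(1/\varepsilon)$.

- **Sweeps.** Suppose a sweep carries $s$ real numbers and spends at most $\tau$ operations on each coordinate, while computation between sweeps is free. For fixed $s$ and $\tau\ge2s+1$, and any $p\ge4s\log^2b$, the optimal number of sweeps is $(1+o(1))\log_{s+1}b$ as $\varepsilon\to0$. Thus, with two carried numbers, Newton's count can asymptotically be divided by $\log_23\approx1.585$ and by no more.
- **Arbitrary access.** Suppose the solver reads coordinates in any adaptive order but has only $s$ working registers, where $s+1\le p^{1/20}$. For large $p$ and $b\ge p^4$, it needs $\Omega(p\log p/\log(s+1))$ operations. For constant $s$ and $p^4\le b\le p^{O(1)}$, Newton's cost $O(p\log\log(1/\varepsilon))$ is therefore optimal up to a constant factor.

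Neither result relies on ill-conditioning. We work with the inputs satisfying

$$\lambda=1,\qquad 1\le\sigma_i\le2,\qquad 2\le\|v\|_2\le3 \tag{3}$$

and say that a solver has *accuracy* $\varepsilon$ if its output $\hat h$ always satisfies $|\hat h-\bar h|\le\varepsilon$. Under (3), this agrees up to a constant factor with the stopping rule $|\varphi(\hat h)|\le\varepsilon$ (Appendix A.1). The solver knows $\Sigma$ and may preprocess it at no charge. The letter $C$ denotes absolute constants.

## 2 Optimal Solvers

In this section, we state the lower bounds and give a solver that attains the first of them.

The classical lower bounds for root-finding restrict what a solver may ask about the function [Kung and Traub, 1974]. The closest to ours is due to Brent et al. [1973]. They show that a locally convergent iteration using the values of a function and its first $s-1$ derivatives has order at most $s+1$, and that interpolation attains this order. This does not constrain a solver that can inspect the terms of (2). Renegar [1987] allows arbitrary arithmetic and proves an $\Omega(\log\log(1/\varepsilon))$ bound for polynomial roots, but his bound does not grow with the degree. To our knowledge, no bound for (1) that multiplies the size of the input by the effect of the accuracy was known without a restriction to function evaluations.

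Nonlinear real messages are allowed in the communication bounds of Abelson [1980] and Luo and Tsitsiklis [1991]. The latter show that two parties who hold summands of a polynomial must exchange a number of smooth messages linear in the degree to compute a root exactly. They do not treat rounds or accuracy. Bounds on passes and rounds are known for selection and curve intersection [Munro and Paterson, 1980, Beame et al., 2015, Assadi et al., 2019]. These limit the number of stored input items or bits, whereas one of our registers holds an arbitrary real number.

Section 2.1 gives the lower bound for sweeps, and Section 2.2 matches it. Section 2.3 treats arbitrary access. Section 2.4 explains the idea behind both proofs.

### 2.1 Sweep Solvers

A *computation tree* applies $+,-,\times,\div,\sqrt{\ }$ to its inputs and to arbitrary real constants, and may branch on the sign of any value. Its depth counts both operations and sign tests. On admissible inputs it never divides by zero or takes the square root of a negative number.

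An *$(s,\tau)$-sweep* starts with $s\ge1$ carried numbers equal to zero and visits $i=1,\dots,p$ in order. At coordinate $i$, it runs a tree of depth at most $\tau\ge1$ on $v_i$ and the carried numbers. It then keeps $s$ of the available values as the new carried numbers.

The solver records the outcome of every sign test and the carried numbers at the end of every sweep. Each tree, including its constants, may depend in any way on $\Sigma$, on $i$, and on the record so far. The output is an arbitrary function of the record.

Newton-ABS uses $(2,O(1))$-sweeps. The model also contains higher-order methods, methods that remember all earlier evaluations, and incremental methods that move $h$ after every coordinate.

**Theorem 2.1** (Lower Bound for Sweeps). *Let $k\ge1$ and $M:=(k+1)(ks+1)\le p$. Fix any $\Sigma$ as in (3) whose first $M$ diagonal entries differ pairwise by at least $\Delta>0$. If a solver making $k$ $(s,\tau)$-sweeps has accuracy $\varepsilon$ for all $v$ as in (3), then*

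$$\log\frac1\varepsilon\le C\,(s+1)^k\left(M^8\tau^2+M\log\frac2\Delta\right).$$

The proof is in Appendix C.3. The base of the exponential is the same $s+1$ that Brent et al. [1973] found for derivative evaluations. Nonlinear processing of the coordinates can gain only the polynomial factor.

### 2.2 Hermite Sweeps

Algorithm 1 attains the base $s+1$. It is the classical interpolation method with memory, safeguarded by the interpolation remainder. A "sweep at $x$" accumulates $\varphi(x),\dots,\varphi^{(s-1)}(x)$. This takes one squaring, $s$ multiplications by constants, and $s$ additions per coordinate.

> **Algorithm 1: Hermite Sweeps**
>
> **Data:** $\Sigma,v,s,\varepsilon$
>
> $I\leftarrow[1/2,2]$, bisected 12 times using the sign of $\varphi$;
>
> $x_0,x_1\leftarrow$ the endpoints of $I$; sweep at $x_0$;
>
> **for** $t=1,\dots,\lceil\log_{s+1}b\rceil$ **do**
>
> - sweep at $x_t$;
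> - $H_t\leftarrow$ the Hermite interpolant of the data at $x_0,\dots,x_t$;
> - $E_t(x)\leftarrow\prod_{l=0}^t(8|x-x_l|)^s$ and $\mu\leftarrow\min_I(|H_t|+E_t)$;
> - **if** $\mu=0$ **then return** a minimizer;
> - $x_{t+1}\leftarrow$ a point of $I\setminus\{x_0,\dots,x_t\}$ where $|H_t|+E_t\le2\mu$;
>
> **return** the last point chosen;

**Theorem 2.2** (Convergence of Hermite Sweeps). *For $b\ge2$, Algorithm 1 has accuracy $\varepsilon$ on all inputs satisfying (3). It makes at most $\lceil\log_{s+1}b\rceil+13$ $(s,2s+1)$-sweeps.*

The proof is in Appendix A.2. Together, the two theorems determine the leading term.

**Corollary 2.3** (Optimal Number of Sweeps). *Let $b\ge4$, $\tau\ge2s+1$, and $p\ge4s\log^2b$. The least number $k^\star$ of $(s,\tau)$-sweeps that gives accuracy $\varepsilon$ on all inputs satisfying (3) obeys*

$$\log_{s+1}b-C\log_{s+1}(s\tau\log b)\ \le\ k^\star\ \le\ \log_{s+1}b+14 .$$

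*Proof.* The upper bound is Theorem 2.2. For the lower bound, we may assume $1\le k^\star\le\log b$. Then $M\le4s\log^2b\le p$. Apply Theorem 2.1 with $\sigma_i=1+i/M$ for $i\le M$, and take logarithms. $\square$

### 2.3 Solvers with Arbitrary Access

We now drop the sweep structure. An *$s$-register solver* is a computation tree in which every value is written to one of $s$ registers, initially zero, and every operand is a register or a constant. The vector $v$ is read-only, and loading any $v_i$ into a register counts as one operation. The output is the content of a register.

The loaded index and the constants may differ from node to node. The model therefore allows data-dependent access and unlimited discrete memory.

**Theorem 2.4** (Lower Bound for Arbitrary Access). *Let $p$ be sufficiently large, $\sigma_i=1+i/p$, $s+1\le p^{1/20}$, and $b\ge p^4$. Every $s$-register solver with accuracy $\varepsilon$ for all $v$ as in (3) has depth*

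$$T\ge\frac{p\log p}{40\log(s+1)} .$$

The proof is in Appendix C.4. Newton's method uses $O(1)$ registers and $O(p\log b)$ operations (Appendix A.1), so the bound is tight for a sufficiently large constant $s$ when $b\le p^{O(1)}$.

### 2.4 Adversary Strategy

We divide some of the coordinates into blocks and give each block to a player. An adversary maintains a family of inputs on which everything that has passed between the blocks is the same. This family is a product of curved patches, one for each player.

Moving along a patch perturbs $\varphi$. The adversary keeps track of the largest Wronskians of $1,2,3,\dots$ such perturbations at the root, and bounds the ratios of consecutive ones from below. The first of these quantities measures how far the player can still move the root.

When a player announces a number, her patch loses one dimension. She would like the surviving perturbations to nearly vanish at the root, but she does not know exactly where the root is. Suppose her ratios are at least $2^{-L}$ and another player can still move the root at speed $2^{-L'}$. We show that the announcement lowers her ratios only to about $2^{-L-L'}$. So $s$ announcements turn $L=L'$ into about $(s+1)L$.

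Several ingredients are borrowed. Differentiating along the inputs consistent with a transcript goes back to Abelson [1980] and Luo and Tsitsiklis [1991]. Controlling Wronskians through logarithmic derivatives is a standard device of Nevanlinna theory [Hayman, 1964]. Using one more block for each pass comes from multi-pass streaming [Guha and McGregor, 2008], and the reduction of an arbitrary read order to few alternations is due to Alon and Maass [1988]. The new step is the bound on the Wronskian ratios in Lemma C.3.

## 3 Comparison

In this section, we compare the bounds with standard solvers and describe their scope.

### 3.1 Comparison with Other Solvers

The table lists the leading term of the number of sweeps as $\varepsilon\to0$. The first three rows follow from the usual rates of convergence.

| Solver | Carried numbers | Sweeps |
|---|---|---|
| Bisection | 1 | $b$ |
| Secant method | 1 | $1.44\log b$ |
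| Newton, Newton-ABS | 2 | $\log b$ |
| Optimal (Corollary 2.3) | 1 | $\log b$ |
| Optimal (Corollary 2.3) | 2 | $0.63\log b$ |
| Optimal (Corollary 2.3) | fixed $s$ | $\log b/\log(s+1)$ |

In particular, within the range of Corollary 2.3, no choice of starting point changes the order $\log\log(1/\varepsilon)$ of the iteration count.

### 3.2 Role of the Assumptions

Theorem 2.1 needs some condition on $p$, because $k$ sweeps can collect all of $v$ when $p\le ks$. It must also depend on $\tau$. With $\tau=O(b+\log p)$, the sign tests of one sweep can reveal every $v_i^2$ to within $\varepsilon/(16p)$, which determines the root to within $\varepsilon$.

The bounds are asymptotic, and their constants are too large to say anything about double precision. They do not cover randomized solvers, or solvers such as FISTA that keep $p$ working numbers. We do not prove a bound of order $p\log\log(1/\varepsilon)$ for unlimited working memory, nor for arbitrary access outside the range $p^4\le b\le p^{O(1)}$.

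## A Root-Finding Results

### A.1 Bounds on the Root and the Derivatives

Call $w_i:=v_i^2$ the *weights*, and put $t_i(x):=\sigma_i/(1+\sigma_ix)$. For $n\ge1$,

$$\frac{\varphi^{(n)}(x)}{n!}=(-1)^n(n+1)\sum_i\frac{w_i\,t_i(x)^n}{(1+\sigma_ix)^2}.$$

Under (3), we have $1+\bar h\le\|v\|_2\le1+2\bar h$, so $\bar h\in[1/2,2]$. On this interval, $t_i\le1$, $(1+\sigma_ix)^{-2}\le4/9$, and $\sigma_i/(1+\sigma_ix)^3\ge2/125$. Hence, on $[1/2,2]$,

$$|\varphi'|\ge\frac18,\qquad \frac{|\varphi^{(n)}|}{n!}\le4(n+1)\le8^n,\qquad |\varphi'(\bar h)|\le2, \tag{4}$$

where the last bound uses $\varphi(\bar h)=0$.

In particular, $|\varphi(x)|$ and $|x-\bar h|$ agree within a factor of 8 on this interval. Also, after $O(1)$ bisections, Newton's method started at the left endpoint converges quadratically with absolute constants.

### A.2 Convergence of Hermite Sweeps

*Proof of Theorem 2.2.* The interval $I$ contains $\bar h$ and has length less than $2^{-11}$. By (4) and the Hermite remainder formula, $|\varphi-H_t|\le E_t$ on $I$. So $|\varphi|\le|H_t|+E_t$ on $I$, and if $\mu=0$ the algorithm returns the root.

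Otherwise, $x_{t+1}$ exists by continuity. Since $\varphi(\bar h)=0$,

$$|\varphi(x_{t+1})|\le2\mu\le2\big(|H_t(\bar h)|+E_t(\bar h)\big)\le4E_t(\bar h).$$

Put $n_l:=-\log(8|x_l-\bar h|)$, so that $n_l\ge8$ for every $l$. By (4),

$$n_{t+1}\ge-8+s\sum_{l=0}^tn_l\ge s\sum_{l=1}^tn_l .$$

By induction, $\sum_{l=1}^tn_l\ge8(s+1)^{t-1}$. Hence $n_{t+1}\ge(s+1)^t$, which is at least $b$ for $t=\lceil\log_{s+1}b\rceil$. The number of sweeps is $12+1+t$. $\square$

## B Algebraic Function Results

### B.1 Size of a Function

A *cube* is open and axis-parallel, and its *radius* is half its side. An analytic function on a cube $Q\subset\mathbb R^d$ has *size* at most $N$ if it is one of $N$ analytic functions $\zeta_1,\dots,\zeta_N$ on $Q$ with the following property. They satisfy $N$ polynomial equations of degree at most 2 in $(y,\zeta)$, and the Jacobian of these equations with respect to $\zeta$ is nonsingular throughout $Q$.

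Such a system can be extended in four ways, each of which preserves nonsingularity.

- **(a) Operations.** An arithmetic operation with a nowhere-zero divisor, or the square root of a positive function, adds one unknown and one equation.
- **(b) The root.** Suppose the weights are in the system and $n$ of them are nonzero. Then $\bar h$ can be added with $O(n)$ equations: $u_i(1+\sigma_i\bar h)=1$, $z_i=u_i^2$, and $\sum w_iz_i=1$. Nonsingularity holds because $\varphi'(\bar h)\ne0$.
- **(c) Derivatives.** Differentiating the equations with respect to one $y_j$ adds the $N$ unknowns $\partial_j\zeta_l$. The new Jacobian is block triangular.
- **(d) Restrictions.** If $F$ is in the system and $\partial_jF$ is nowhere zero, passing to a level set of $F$ turns $y_j$ into an unknown and adds one equation. Setting a variable to a constant costs nothing.

We use Bézout's inequality in the following form [Heintz, 1983]. Every irreducible component of the complex zero set of $N$ quadrics has degree at most $2^N$, and linear projections do not increase degree. The graph of $\zeta$ is connected and consists of smooth points, so it lies in one component of dimension $d$. Thus a function $G$ of size at most $N$ satisfies $A(y,G(y))=0$, where $A$ is irreducible, has degree at most $2^N$, and involves its last variable.

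### B.2 Logarithmic Derivatives

The next lemma has no dependence on the magnitudes of the constants in the system. This is why solvers may use arbitrary real constants.

**Lemma B.1** (Stable Subcube). *Let at most $2^N$ functions of size at most $N$ be given on a cube of radius $\rho$ in $\mathbb R^d$. There is a subcube of radius $\rho'\ge2^{-CdN}\rho$ on which each given function $G$ satisfies*

$$|\partial_jG|\le\frac{|G|}{4d\rho'},\qquad j=1,\dots,d. \tag{5}$$

*On this subcube, each $G$ either vanishes identically or has the sign of its value at the center and stays within a factor of 2 of that value.*

*Proof.* Rescale so that the cube is $(-1,1)^d$, and discard the functions that vanish identically. For each remaining $G$, take $A$ as above, of degree at most $D:=2^N$. The polynomial $A(y,0)$, the leading coefficient of $A$ in its last variable, and the discriminant in that variable are all nonzero. Let $P$ be the product of these polynomials over all $G$. Its degree is at most $E:=2^{3N+2}$.

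We first find a complex polydisc on which $P$ has no zeros. Let $R$ be a nonzero polynomial of degree at most $E$. On almost every line in direction $j$, the ratio $|\partial_jR/R|$ is at most $E$ divided by the distance to the nearest complex root. It therefore exceeds $H$ only on a set of length at most $2E^2/H$.

Take $H:=4dE^2(E+1)^d$. A union bound over $j$ and over all nonzero derivatives $R=\partial^\alpha P$ gives a point $y^\circ\in[-\frac12,\frac12]^d$ with

$$P(y^\circ)\ne0,\qquad|\partial^\alpha P(y^\circ)|\le H^{|\alpha|}|P(y^\circ)|\quad\text{for all }\alpha.$$

Put $\delta:=1/(2dH)$. For complex $z$ with $\|z\|_\infty\le\delta$, Taylor's formula gives

$$|P(y^\circ+z)-P(y^\circ)|\le(e^{1/2}-1)|P(y^\circ)|<|P(y^\circ)|.$$

So on the polydisc of radius $\delta$ about $y^\circ$, the roots of $A(y,\cdot)$ are distinct, nonzero, holomorphic functions. One of them extends $G$.

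Fix $y$ with $\|y-y^\circ\|_\infty<\delta/2$, and put $g(z):=G(y+ze_j)$ for $|z|<\delta/2$. If $g$ is not constant, it takes each value $c$ at most $D$ times. Indeed, $A(y+ze_j,c)$ has degree at most $D$ in $z$. If it vanishes identically, then $c$ is a different root from $g$ along the whole disc, and $g$ omits it.

It follows that the image of a holomorphic branch of $\ln g$ contains no disc of radius greater than $\pi D$, since such a disc contains $D+1$ points that differ by multiples of $2\pi i$. Bloch's theorem states that the image of a disc of radius $r$ under a holomorphic function $f$ contains a disc of radius $c_0r|f'(0)|$, for an absolute constant $c_0>0$ [Conway, 1978, Chapter XII]. Hence $|g'(0)/g(0)|\le CD/\delta$, which also holds when $g$ is constant.

Taking the subcube centered at $y^\circ$ with radius $\rho'=\delta/(CdD)$, for a large enough $C$, gives (5). Since $\delta\ge2^{-CdN}$, the radius is as claimed. The last assertion follows by integrating (5) along segments from the center. $\square$

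### B.3 A Wronskian Identity

Write $W(\mathcal F)$ for the Wronskian of a finite family $\mathcal F$ of functions of $x$, with $W(\emptyset)=1$. A prime denotes $d/dx$.

**Lemma B.2** (Exchange Identity). *If $\mathcal F$ has $a-1$ members and $\mathcal G$ has $a+1$ members, then*

$$W(\mathcal F)\,W(\mathcal G)=\sum_{g\in\mathcal G}\pm\,W(\mathcal F,g)'\;W(\mathcal G\setminus g).$$

*Proof.* The determinant $W(\mathcal F,g)'$ has rows of derivative orders $0,\dots,a-2$ and $a$. Expanding along the column of $g$ gives

$$W(\mathcal F,g)'=W(\mathcal F)\,g^{(a)}+\sum_{l\le a-2}\alpha_l\,g^{(l)},$$

where the $\alpha_l$ do not depend on $g$. The quantities $\pm W(\mathcal G\setminus g)$ are the cofactors of the last row of $W(\mathcal G)$. Summed against $g^{(l)}$, they give $W(\mathcal G)$ for $l=a$ and zero for $l<a$. $\square$

## C Adversary Results

### C.1 Positions and Levels

Both lower bounds reduce to the following game. Fix $\Sigma$ and $\lambda$ as in (3). Several players own disjoint blocks of coordinates, with $M$ coordinates in total. Within each block, the $\sigma_i$ differ pairwise by at least $\Delta\in(0,1]$.

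The weights outside the blocks are fixed, and at most $\ell$ of them are nonzero. The other $M$ weights range over a cube of radius $\rho_0\le1$, on which they are positive and the total weight lies in $[4,9]$. We take $v_i=\sqrt{w_i}$.

In a *turn*, one player runs a tree of depth at most $\ell$ on her own weights. She announces the outcomes of its sign tests and $s$ of its values. The tree may depend arbitrarily on earlier announcements. There are at most $M$ turns. For a sufficiently large absolute constant $C_0$, define

$$\Lambda:=C_0\left(M^6\ell^2+M\log\frac2\Delta+\log\frac1{\rho_0}\right). \tag{6}$$

A *position* consists of three things:

- a set of *free* coordinates in each block;
- a cube in the space of all free coordinates $y$;
- for each player, an analytic map from her own free coordinates to all her weights, with $w_j=y_j$ for free $j$.

The inputs so described must lie in the initial cube and must all produce the same announcements so far. Initially, all $M$ coordinates are free. The adversary may *freeze* a player by setting her free coordinates to their central values. Her weights are then constants, and her later computations need no turn.

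Consider a player with block $B$ and free set $I$. For $j\in I$, define

$$f_j(x):=\frac{\partial\varphi(x)}{\partial y_j}=\sum_{i\in B}\frac{\partial w_i}{\partial y_j}\,\frac1{(1+\sigma_ix)^2}.$$

The coefficients of $f_j$ depend only on her own free coordinates. By implicit differentiation and (4),

$$\left|\frac{\partial\bar h}{\partial y_j}\right|=\frac{|f_j(\bar h)|}{|\varphi'(\bar h)|}\ge\frac12|f_j(\bar h)|. \tag{7}$$

At each input of the position, put

$$\omega_a:=\max_{J\subseteq I,\ |J|=a}\big|W(f_j:j\in J)(\bar h)\big|,\qquad0\le a\le|I|,$$

so that $\omega_0=1$. The player has *level at most $L$* if, at every input of the position,

$$\omega_a\ge2^{-L}\omega_{a-1},\qquad1\le a\le|I|.$$

**Lemma C.1** (Initial Level). *Initially, every player has level at most $\Lambda$.*

*Proof.* Here $f_j(x)=(1+\sigma_jx)^{-2}$, so $f_j^{(l)}=(-1)^l(l+1)!\,t_j^lf_j$. For $|J|=a$, the Vandermonde formula gives

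$$|W(f_j:j\in J)|=\prod_{l=1}^al!\ \prod_{j\in J}f_j\prod_{\substack{i<j\\ i,j\in J}}|t_i-t_j|.$$

At $\bar h\le2$, we have $f_j\ge1/25$ and $|t_i-t_j|\ge\Delta/25$. Adding any index to a set that attains $\omega_{a-1}$ shows that $\omega_a\ge(\Delta/25)^M\omega_{a-1}$. $\square$

### C.2 Answering a Turn

Suppose the speaker has more than $s$ free coordinates. The adversary proceeds as follows.

**Step 1: Fix the path.** Follow the speaker's tree. Before each sign test, division, or square root, apply Lemma B.1 to the tested value, divisor, or radicand. That value then has constant sign or vanishes identically. The square root of an identically zero value is replaced by zero. At the end, all inputs follow one path, and all computed values are analytic functions of the speaker's free coordinates.

Then perform Steps 2 and 3 for each of the $s$ announced values $F$ in succession. Let $I$ be the speaker's current free set.

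**Step 2: Fix the value.** Apply Lemma B.1 to the derivatives $c_j:=\partial F/\partial y_j$ for $j\in I$. Let $y^\circ$ and $\rho$ be the center and radius of the resulting cube. If all $c_j$ vanish, then $F$ is already constant, and we replace $F$ by one of the speaker's free coordinates.

Choose $i\in I$ to maximize $|c_i(y^\circ)|$, and call this maximum $c$. The ratios $\gamma_j:=c_j/c_i$ satisfy $|\gamma_j|\le4$ on the cube.

Moving the coordinates other than $y_i$ by at most $\rho/(5M)$ changes $F$ by at most $2c\rho/5$. On the other hand, $F$ is monotone in $y_i$ with slope at least $c/2$ in absolute value. So the level set $F=F(y^\circ)$ is an analytic graph over the concentric cube of radius $\rho/(5M)$ in the other coordinates. We pass to this graph.

The speaker's new free set is $\tilde I:=I\setminus\{i\}$. On the graph, define

$$g_i:=f_i,\qquad g_j:=f_j-\gamma_jf_i\quad(j\in\tilde I).$$

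By the chain rule, the $g_j$ with $j\in\tilde I$ are her new functions $f_j$. The coefficients of all the $g_j$, including $g_i$, depend only on her own free coordinates.

**Step 3: Stabilize the Wronskians.** For $J\subseteq I$, put $W_J:=W(g_j:j\in J)$. Apply Lemma B.1 simultaneously to all the functions $y\mapsto W_J(\bar h(y))$.

After the last turn, the adversary applies Lemma B.1 once more, to the partial derivatives of $\bar h$.

**Lemma C.2** (Radius of the Cube). *Throughout the game, the radius is at least $50M^3\,2^{-\Lambda}$.*

*Proof.* Keep one system that contains the weights and all values computed in the turns so far. It grows only by rules (a) and (d), so it has size $O(M\ell)$.

Each function to which Lemma B.1 is applied comes from a temporary extension of this system. By rules (b)–(d), adding the root and all first derivatives, and passing to the level set where needed, gives size $O(M^2\ell)$. The entries of a Wronskian take a further $O(M^3)$ operations. Its determinant takes $O(M^4)$ operations without division [Berkowitz, 1984]. So every such function has size $O(M^4\ell)$, and there are at most $2^M$ of them in each application.

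One application therefore divides the radius by at most $2^{O(M^5\ell)}$. There are at most $\ell$ applications per turn in Step 1, two for each eliminated coordinate, and one at the end. This is $O(M\ell)$ in total. Each of the at most $M$ eliminations divides the radius by a further $5M$. The claim follows from (6). $\square$

**Lemma C.3** (Cost of a Turn). *Suppose the speaker has more than $s$ free coordinates and level at most $L$. Suppose another player has a free coordinate and level at most $L'$. After the turn, the speaker has $s$ fewer free coordinates and level at most*

$$L+s(L'+\Lambda).$$

*All other players keep their free coordinates and their level bounds.*

*Proof.* The functions $f_j$ of the other players do not change, and the set of inputs only shrinks. This proves the last statement.

It remains to show that one round of Steps 2 and 3 raises the speaker's level from $L$ to at most $L+L'+\Lambda$. Fix an input in the position after Step 3, and let $\rho$ be the radius of that position. All Wronskians below are evaluated at $\bar h$.

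By (7) and the other player's level bound, that player has a free coordinate $y_q$ with $|\partial\bar h/\partial y_q|\ge2^{-L'-1}$ at this input. The coefficients of $W_J$ do not depend on $y_q$, so

$$\frac{\partial}{\partial y_q}W_J(\bar h)=W_J'(\bar h)\,\frac{\partial\bar h}{\partial y_q}.$$

Step 3 and (5) now give

$$|W_J'|\le K|W_J|\quad\text{for all }J\subseteq I,\qquad K:=\frac{2^{L'+1}}\rho. \tag{8}$$

Write $\omega_a$ for the speaker's quantities before the elimination. Let $\Omega_a$ be the maximum of $|W_J|$ over $a$-element subsets of $I$. Let $\tilde\omega_a$ be the maximum over $a$-element subsets of $\tilde I$, which is her quantity after the elimination.

The families $(f_j)$ and $(g_j)$ differ by multiples of the single function $f_i=g_i$, with coefficients at most 4 in absolute value. By multilinearity, $\omega_a$ and $\Omega_a$ are within a factor $4a+1\le5M$ of each other. Hence, for $1\le a\le|\tilde I|$,

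$$\Omega_a>0,\qquad\Omega_{a+1}\ge\frac{2^{-L}}{25M^2}\,\Omega_a. \tag{9}$$

Choose $J\subseteq\tilde I$ attaining $\tilde\omega_{a-1}$ and $R\subseteq I$ attaining $\Omega_{a+1}$. Apply Lemma B.2 to these two families. The terms with $j\in J$ vanish, so (8) gives

$$\tilde\omega_{a-1}\,\Omega_{a+1}\le K\sum_{j\in R\setminus J}|W_{J\cup\{j\}}|\,|W_{R\setminus\{j\}}|.$$

In every term, one of the two index sets avoids $i$. It is the first set if $j\ne i$, and the second if $j=i$. So every term is at most $\tilde\omega_a\Omega_a$, and

$$\tilde\omega_{a-1}\,\Omega_{a+1}\le MK\,\tilde\omega_a\,\Omega_a.$$

Combining this with (9) and Lemma C.2,

$$\tilde\omega_a\ge\frac{\rho}{50M^3}\,2^{-L-L'}\,\tilde\omega_{a-1}\ge2^{-L-L'-\Lambda}\,\tilde\omega_{a-1}.\qquad\square$$

**Lemma C.4** (Final Error). *Suppose that, at the end of the game, some player has a free coordinate and level at most $L$. Then no number is within $2^{-L-\Lambda}$ of the root for all inputs of the position.*

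*Proof.* By (7), some derivative $\partial\bar h/\partial y_j$ has absolute value at least $2^{-L-1}$ at the center of the final cube. By the last application of Lemma B.1, it keeps its sign and has absolute value at least $2^{-L-2}$ throughout the cube. So $\bar h$ ranges over an interval of length at least $\rho\,2^{-L-1}$. By Lemma C.2, this exceeds $2\cdot2^{-L-\Lambda}$. $\square$

### C.3 Lower Bound for Sweeps

*Proof of Theorem 2.1.* Split the first $M$ coordinates into $k+1$ consecutive blocks of size $m:=ks+1$, owned by players $1,\dots,k+1$. Let their weights range over $(4/M,9/M)$, and set all other weights to zero.

The passage of a sweep through a block is a turn of its owner, in which she announces the outgoing carried numbers. The incoming carried numbers and the solver's record are constant on the current position, so they enter her tree as constants. Counting the square roots $v_i=\sqrt{w_i}$, the tree has depth at most $\ell:=m(\tau+1)$. Thus

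$$\Lambda\le C\left(M^8\tau^2+M\log\frac2\Delta\right).$$

Define $L_t$ by $L_t+\Lambda=2\Lambda(s+1)^t$. The adversary maintains the following invariant. After $t$ sweeps, players $1,\dots,k+1-t$ each have $m-ts$ free coordinates and level at most $L_t$, and the remaining players are frozen. For $t=0$, this is Lemma C.1.

In sweep $t+1$, players $1,\dots,k-t$ all speak before player $k+1-t$. Apply Lemma C.3 to each of their turns, with player $k+1-t$ as the other player. Their levels become at most

$$L_t+s(L_t+\Lambda)=L_{t+1}.$$

Then freeze player $k+1-t$. The rest of the sweep operates only on constants, so the invariant is restored. The total number of turns is $k(k+1)/2\le M$.

After $k$ sweeps, player 1 has one free coordinate and level at most $L_k$. The record, and hence the output, is constant on the position. Lemma C.4 gives

$$\log\frac1\varepsilon\le L_k+\Lambda=2\Lambda(s+1)^k.\qquad\square$$

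### C.4 Lower Bound for Arbitrary Access

We use the following form of a lemma of Alon and Maass [1988]. Given a sequence of indices and two disjoint index sets, delete all indices outside the two sets. A *run* is a maximal interval of the remaining sequence whose indices all belong to the same set.

**Lemma C.5** (Few Runs). *Let $A,B$ be disjoint nonempty sets. Suppose each member of $A$ occurs at most $n_A$ times in a sequence, and each member of $B$ at most $n_B$ times. Put $n:=n_A+n_B$. Then there are $A'\subseteq A$ and $B'\subseteq B$, with $|A'|\ge2^{-n}|A|$ and $|B'|\ge2^{-n}|B|$, that have at most $n$ runs.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. If more than half of each set never occurs, take the members that never occur.

Otherwise, take the shortest prefix that contains at least half of one of the sets, say $A$. It contains fewer than half of the members of $B$. Keep the members of $A$ that occur in this prefix and the members of $B$ that do not. The prefix now contributes at most one run. Apply the induction hypothesis to the remaining suffix, with $n_A-1$ in place of $n_A$. $\square$

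*Proof of Theorem 2.4.* Put

$$\kappa:=\left\lfloor\frac{\log p}{20\log(s+1)}\right\rfloor.$$

Then $\kappa\ge1$, so $\kappa\ge\log p/(40\log(s+1))$. Also $\kappa\le2^\kappa\le(s+1)^\kappa\le p^{1/20}$. Suppose, for a contradiction, that $T\le\kappa p$.

Start with the cube of weights $(4/p,9/p)^p$, and fix the path of the whole tree as in Step 1. This takes at most $T$ applications of Lemma B.1 in dimension $p$, to functions of size at most $p+T$. We obtain a cube on which all inputs follow one path, with radius $\rho_0$ satisfying $\log(1/\rho_0)=O(\kappa^2p^3)$.

Along this path, at least $p/2$ coordinates are loaded at most $2\kappa$ times each. Apply Lemma C.5 to two disjoint sets of $\lfloor p/4\rfloor$ such coordinates. This gives two sets with at most $4\kappa$ runs, each of size at least $\lfloor p/4\rfloor p^{-1/5}$. For large $p$, we may shrink them to blocks of size exactly

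$$m:=4\kappa s+1\le5p^{1/10}.$$

Fix all other weights at the center of the cube.

Cut the path into at most $4\kappa$ pieces, each of which loads from at most one block. The owner of that block executes the piece and announces the $s$ registers. This is the game of Appendix C.1, with two players, $M=2m$, $\ell=\kappa p$, and $\Delta=1/p$. By (6), $\Lambda=O(p^{3.1})$.

Before every turn, both players have more than $s$ free coordinates. If both have level at most $L$, then by Lemma C.3 both have level at most $L+s(L+\Lambda)$ after the turn. So each turn multiplies $L+\Lambda$ by at most $s+1$. The output is constant on the final position, and Lemmas C.1 and C.4 give

$$b\le2\Lambda(s+1)^{4\kappa}=O(p^{3.3}).$$

For large $p$, this contradicts $b\ge p^4$. $\square$
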